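# Which Curves Are Paths of Centers? A Universality Theorem for the General Parametric Center Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The general parametric center problem of Tan and Freund concerns the path of analytic centers of a system $(A+\alpha B)x\le b+\alpha d$. We determine which curves are projections of such paths when the data are real algebraic numbers. Let $c:[0,1]\to\mathbf R^p$ be real analytic, with coordinates algebraic over $\mathbf Q(t)$. We construct a generalized linear fractional program whose entire path of centers projects exactly onto $c$, after a change of parameter arbitrarily close to the identity. The change of parameter can be omitted if and only if the coordinates of $c$ are totally real functions. It is essential that the matrix varies: when $B=0$, as in linear programming, no projection of the path contains a circular arc. Our systems use auxiliary variables and repeated inequalities, and we do not bound their size.

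## 1 Introduction

Let $A,B$ be $m\times n$ matrices and let $b,d\in\mathbf R^m$. The *center* $\hat x_\alpha$ of the system $(A+\alpha B)x\le b+\alpha d$ maximizes the sum of the logarithms of the slacks. When the set of strict solutions is nonempty and bounded, the center is determined by

$$s=b+\alpha d-(A+\alpha B)x>0,\qquad \sum_{i=1}^m\frac{A_i+\alpha B_i}{s_i}=0. \tag{1}$$

Tan and Freund [16] trace $\hat x_\alpha$ by Newton's method and apply this to generalized linear fractional programming (GLFP). (See also Nemirovski [13].) The case $B=0$ includes the central path of a linear program, in the form used by Renegar [14].

Much is known about the geometry of central paths. They are algebraic (Bayer and Lagarias [2]). The complex solutions of real center equations are all real (Varchenko [17]). De Loera, Sturmfels and Vinzant [5] computed the equations and degree of the central curve and showed that planar central curves are hyperbolic. In the constructive direction, a central path can pass near every vertex of a Klee–Minty cube [6] or have exponential total curvature [1], and Catteau et al. [3] assemble drawings from separate central paths. These results give necessary conditions, or produce particular shapes.

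In this paper we ask the inverse question: *given a curve, is it exactly the projection of a path of centers?* Once the matrix may vary, every analytic path that is algebraic over $\mathbf Q(t)$ occurs. Varchenko's reality condition restricts only the parametrization. This is an analogue for centers of Kempe's theorem that linkages draw algebraic curves [10].

**Notation**

The $i$th row of a matrix $M$ is $M_i$. The field of real algebraic numbers is $\mathbf R_{\rm alg}$, and data in this field are called *algebraic*. The *projection* of $x\in\mathbf R^n$ is $(x_1,\dots,x_p)$.

An *algebraic path* is a real analytic map $g$ from a closed interval to $\mathbf R^p$ whose coordinates satisfy equations
$$\Pi_i(\alpha,g_i(\alpha))=0,\qquad 0\ne\Pi_i\in\mathbf R_{\rm alg}[\alpha,z].$$
It may have cusps and self-intersections. It is *totally real* if the $\Pi_i$ can be chosen so that $\Pi_i(\alpha,\cdot)$ has only real roots for all but finitely many $\alpha\in\mathbf R$.

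**Assumptions**

We use the assumptions of [16]. Let $\mathcal X=\{x\mid Ax\le b\}$.

**Assumption 1.** The set $\{x\mid Ax<b\}$ is nonempty and bounded.

**Assumption 2.** On $\mathcal X$, the vector $Bx-d$ is nonnegative and nonzero.

Let $\alpha^*$ be the supremum of the $\alpha$ for which some $x\in\mathcal X$ satisfies the deformed system strictly. Then $0<\alpha^*<\infty$. For $0\le\alpha<\alpha^*$, the convex set of strict solutions meets $\mathcal X$ and misses its boundary. It therefore lies in $\mathcal X$, and $\hat x_\alpha$ exists.

**Remark:** We call $B_ix-d_i$ the *denominator* of row $i$. A system is *fractional* if Assumption 1 holds, $[B,d]\ne0$, and each denominator is either identically zero or positive throughout $\mathcal X$. Such a system satisfies Assumption 2, and $\alpha^*$ is the value of the GLFP
$$\max_{x\in\mathcal X}\ \min_{i:\,[B_i,d_i]\ne0}\ \frac{b_i-A_ix}{B_ix-d_i}.$$

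Section 2 states the results and outlines the construction. Section 3 gives applications, and Section 4 contains the proofs. Standard facts are collected in the Appendix.

## 2 Main Results

**Theorem 2.1 (Universality Theorem)** *Let $c:[0,1]\to\mathbf R^p$ be an algebraic path and let $\varepsilon>0$. There exist a fractional system with algebraic data and $\alpha^*=1$, and an increasing analytic bijection $\varphi$ of $[0,1]$ with $|\varphi'-1|\le\varepsilon$, such that the projection of $\hat x_\alpha$ is $c(\varphi(\alpha))$ for all $\alpha\in[0,1)$.*

The next theorem shows that no other paths occur, and determines when $\varphi$ can be the identity.

**Theorem 2.2 (Parametrization Theorem)**

*(i) Under Assumptions 1 and 2, $\hat x_\alpha$ extends analytically to $[0,\alpha^*]$. If the data are algebraic, it is a totally real algebraic path.*

*(ii) Every totally real algebraic path $g:[0,1]\to\mathbf R^p$ is the projection of $\hat x_\alpha$ for a fractional system with algebraic data and $\alpha^*=1$. If the polynomials $\Pi_i$ witnessing total reality have rational coefficients, the data can be taken rational.*

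For linear programs, analyticity at the endpoint is known (Halická [8]).

Universality fails if only the right-hand side varies, whatever the parametrization.

**Theorem 2.3** *Suppose $B=0$ and Assumptions 1 and 2 hold. If the projection of the path of centers is not constant, then every real algebraic set containing it is unbounded. In particular, it contains no circular arc.*

### 2.1 Outline of the Construction

If $\hat s$ is the slack vector at the center and $s$ is any other slack vector, then $\sum_i s_i/\hat s_i=m$ (see [16, Lemma A.2]). We first construct an identity of this form, and then a system to which it belongs.

**Step 1.** Reparametrize $c$ so that it becomes totally real (Lemma 4.7).

**Step 2.** Find positive algebraic functions $y_1,\dots,y_m$ with $\sum_jy_j^{(\sigma)}/y_j=m$ for each algebraic conjugation $\sigma$ (Lemma 4.5). This is the main step. It rests on a positivity theorem for Laurent polynomials (Theorem 4.1).

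**Step 3.** Read this identity as the center equations of a packing system with coefficients rational in $\alpha$ (Theorem 4.2).

**Step 4.** Add variables to make the dependence on $\alpha$ linear and the denominators positive, and to recover the given path as a projection.

## 3 Applications

### 3.1 Linear Versus Fractional Programming

Rational functions are totally real. Hence a GLFP with rational data can run exactly once around the unit circle, with
$$(\hat x_\alpha)_1+\mathrm i\,(\hat x_\alpha)_2=\Big(\frac{1+\mathrm i\alpha}{1-\mathrm i\alpha}\Big)^4,\qquad 0\le\alpha\le1 .$$
By Theorem 2.3, no system with $B=0$ traces any arc of it.

The elliptic arc $(t,\sqrt{1+t^3})$, $0\le t\le1$, is also traced by a GLFP. Here $\varphi$ cannot be the identity, because $z^2-1-\alpha^3$ has nonreal roots for $\alpha<-1$.

### 3.2 Semidefinite Programming

Consider a strictly feasible primal-dual pair of semidefinite programs with algebraic data and linearly independent constraint matrices. On a compact interval of positive barrier parameters, the central path is a nonsingular solution of polynomial equations, so it is an algebraic path. By Theorem 2.1, this part of the central path is exactly the projection of a reparametrized path of centers of *polytopes*.

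### 3.3 Symmetric Eigenvalue Problems

Let $M(\alpha)$ be a symmetric matrix over $\mathbf R_{\rm alg}[\alpha]$. By Theorem 2.2(ii), each eigenvalue branch analytic on $[0,1]$ is a coordinate of a path of centers, with no change of parameter.

Conversely, Hanselka [9] proved that a polynomial in $\mathbf R[\alpha,z]$, monic in $z$ and real-rooted for every real $\alpha$, is the characteristic polynomial of a symmetric matrix over $\mathbf R[\alpha]$. So, for algebraic data, each center coordinate becomes such an eigenvalue after multiplication by the leading coefficient of its $\Pi_i$.

## 4 Proofs of Main Theorems

Through Theorem 4.2, we fix a totally real algebraic path $g$ on $[0,1]$.

Let $\mathbf Q(\kappa)$ be generated by the coefficients of the $\Pi_i$. If $\kappa\in\mathbf Q$, put $\mathbf k=\mathbf Q$. Otherwise choose rationals $a<\kappa<a'$ such that $[a,a']$ contains no other conjugate of $\kappa$, and put $\mathbf k=\mathbf Q(\kappa,\sqrt{(\kappa-a)(a'-\kappa)})$. Every real embedding of $\mathbf k$ then fixes $\kappa$. Set
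$$F=\mathbf k(\alpha),\qquad K=F(g_1,\dots,g_p,\sqrt{1+\alpha^2}),\qquad \nu=[K:F]\ge2 .$$

Let $\pi:C\to L$ be the map of compact Riemann surfaces whose rings of meromorphic functions are $K\otimes_{\mathbf Q}\mathbf C$ and $F\otimes_{\mathbf Q}\mathbf C$. These surfaces may be disconnected: $L$ has one sphere for each embedding of $\mathbf k$. Complex conjugation acts on them, and a function commuting with it is called *real*.

By total reality, all but finitely many real points of $L$ have only real preimages. By Lemma A.1, all of them do, and the ramification set $T\subset C$ has no point over a real point. Write $T$ as a disjoint union $T^+\cup\overline{T^+}$.

Regard $[0,1]$ as lying in the sphere of the inclusion $\mathbf k\subset\mathbf R$. Its preimage consists of disjoint arcs $I_0,\dots,I_{\nu-1}$. The restriction of $y\in K$ to $I_\sigma$ is written $y^{(\sigma)}(\alpha)$, numbered so that $y^{(0)}=y$.

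We call $y\in K$ *admissible* if it is finite on all the arcs, positive on $I_0$, and finite and nonzero on $T$. It is a *unit* if $1/y$ is also admissible.

Let $Z$ be the normalization of $\{(P',P'')\in C^2\mid \pi P'=\pi P''\}$. Its ring of meromorphic functions is $(K\otimes_FK)\otimes_{\mathbf Q}\mathbf C$. For $0\ne y\in K$, define the real function
$$u_y(P)=y(P')/y(P''),\qquad P\in Z,$$
so that $u_{yy'}=u_yu_{y'}$. The set $Z_0=\{P\mid P'=P''\}$ consists of the diagonal components and finitely many isolated points, which have $P'\in T$. If $y$ is admissible, then $u_y=1$ on $Z_0$.

At a point of $T^+$ of ramification index $\mu$, choose a coordinate $z$ in which $\pi$ is $z^\mu$. Near the corresponding pair, $Z$ consists of the lines making up $z^\mu=z'^\mu$. Let $\Omega$ be the product over $T^+$ of the rings $\mathbf C[z]/(z^{\mu-1})$.

We say that a real meromorphic function on $Z$ has *order* $l\ge1$ if it vanishes on the diagonal components and, near each such pair, is the restriction of $(z-z')^l\Phi(z,z')$ with $\Phi$ holomorphic. The classes of the functions $\Phi(z,z)$ form the *symbol*, in $\Omega$, of this representation. For admissible $y$, the function $u_y-1$ has order 1, with symbol $(dy/dz)/y$.

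A function of order $l$ with zero symbol has order $l+1$. Indeed, $z^\mu=z'^\mu$ implies that $(z-z')z^{\mu-1}$ is a multiple of $(z-z')^2$.

We start with several lemmas.

**Lemma 4.1** *There are finitely many units whose functions $u_1,\dots,u_r$ satisfy the following.*

*(i) The symbols of the $u_j-1$ span $\Omega$ over $\mathbf R$.*

*(ii) For each $P\notin Z_0$, some $u_j(P)$ lies in $\mathbf C\setminus[0,\infty)$, and some $u_j(P)$ has modulus different from 1.*

**Proof:** Spanning is an open condition, so Lemma A.2 gives units satisfying (i).

Near an isolated point of $Z_0$ over $T^+$, we have $z'=\zeta z$ with $\zeta\neq1$, and
$$\log u_j=(1-\zeta)z\,(c_j+O(z)),$$
where the $c_j$ span $\mathbf C$ over $\mathbf R$. For small $z\ne0$, these logarithms are small, not all real, and not all imaginary. Thus (ii) holds in a punctured neighborhood of the point, and also of its conjugate.

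The rest of $Z\setminus Z_0$ is compact. Let $P$ belong to it. If $P''=\overline{P'}$, then $\pi P'$ is real, so $P'$ is real and $P'=P''$, a contradiction. Hence $P''\ne P',\overline{P'}$, and Lemma A.2 gives a unit $y$ with $u_y(P)$ close to $-2$. This unit ensures (ii) near $P$. Adjoin finitely many such units. *Q.E.D.*

Let $R=\mathbf R[u_1^{\pm1},\dots,u_r^{\pm1}]$, a ring of functions on $Z$. Each $f\in R$ has a constant value $f(Z_0)$ on $Z_0$. Let $\mathfrak m$ be the ideal where this value is zero. Let $S$ be the convex cone generated by the monomials $u^a$, $a\in\mathbf Z^r$, and write $f\preceq f'$ when $f'-f\in S$.

**Lemma 4.2** *If $f$ has order $l$, then $hf\in\mathfrak m^l$ for some $h\in1+\mathfrak m$.*

**Proof:** Let $\bar R$ consist of the meromorphic functions on $Z$ whose poles lie among the zeros and poles of the $u_j$. On each component it is the integral closure of the image of $R$. Hence it is a finite $R$-module.

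Any other pole $P$ of $f$ lies outside $Z_0$, so some $u_j(P)\ne1$. Multiplying $f$ by normalized powers of $(u_j-u_j(P))(u_j-\overline{u_j(P)})$, we may assume $f\in\bar R$.

By Lemma 4.1(i), and because $1\in\Omega$, the $l$-fold products of the symbols of the $u_j-1$ span $\Omega$ over $\mathbf R$. Subtracting an element of $\mathfrak m^l$ therefore raises the order of $f$ to $l+1$. Repeating this, we see that $f$ is congruent modulo $\mathfrak m^l$ to functions of arbitrarily high order.

Such functions vanish on the diagonal components. Being real, they also vanish to high multiplicity at all isolated points of $Z_0$. The ideal $\mathfrak m\bar R$ has no zeros outside $Z_0$, so $f\in\mathfrak m^l+\mathfrak m^N\bar R$ for every $N$. Apply Krull's intersection theorem to the $R$-module $\bar R/\mathfrak m^l$. *Q.E.D.*

The first half of the next proof follows the initial-form approach of Einsiedler and Tuncel [7]. The second half is an eigenvector argument in the manner of Krein and Rutman [11].

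**Lemma 4.3** *There is a finite sum $U=\sum_{|a|\le\rho}u^a$ with the following property. For every $\lambda>1$ there is a constant $C_\lambda$ such that*
$$u^a\preceq C_\lambda\lambda^{\|a\|_1}U\qquad\text{for all }a\in\mathbf Z^r .$$

**Proof:** For a unit vector $v\in\mathbf R^r$, let $R_v$ be the span of the $u^a$ with $v\cdot a\le0$. Let $J_v$ be its ideal spanned by those with $v\cdot a<0$. The functions in $J_v$ have finitely many common zeros $P$, none of them in $Z_0$.

At each such $P$, choose $j$ with $\zeta=u_j(P)\in\mathbf C\setminus[0,\infty)$. Neither $u_j$ nor $1/u_j$ vanishes at $P$, so $v_j=0$. Choose $l\ge1$ with $\operatorname{Re}\zeta^l\le0$. Then $(1-u_j^l/\zeta^l)(1-u_j^l/\bar\zeta^l)$ vanishes at $P$ and has nonnegative coefficients. Let $q\in R_v$ be the product of these functions.

By Lemma A.3, every homomorphism from the finitely generated $\mathbf R$-algebra $R_v/J_v$ to $\mathbf C$ kills $q$. By the Nullstellensatz, some $q^N$ lies in $J_v$. Therefore
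$$1\preceq q^N\preceq \text{const}\cdot\sum_{a\in E_v}u^a,\tag{2}$$
where $E_v$ is a finite set on which $v\cdot a<0$.

By compactness, there are finitely many of these sets, and an $\eta>0$, such that every unit vector $v$ satisfies $v\cdot a\le-\eta$ on one of them. For $|a'|$ large, take the set corresponding to $a'/|a'|$ and multiply (2) by $u^{a'}$. This bounds $u^{a'}$ by monomials with strictly shorter exponents. By induction, for a suitable $\rho$, every element of $R$ is bounded above by a multiple of $U$.

Now fix $\lambda>1$ and $w=u_j^{\pm1}$, and put $S'=S+(w-\lambda)S$. Suppose $S'\ne R$. Since $U$ is an algebraic interior point of $S'$, some nonzero linear functional is nonnegative on $S'$. The cone of such functionals has the base $\{\Lambda\mid\Lambda(U)=1\}$, which is compact under pointwise convergence.

This cone is preserved by the commuting injective maps $\Lambda\mapsto\Lambda(u_i\,\cdot)$. The Schauder–Tychonoff theorem gives an eigenvector of the first map in the cone. Restrict to the cone of eigenvectors with that eigenvalue and continue with the other maps. After normalization, the resulting common eigenvector is a homomorphism $\chi:R\to\mathbf R$ with all $\chi(u_i)>0$ and $\chi(w)\ge\lambda$. This contradicts Lemmas A.3 and 4.1(ii).

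Thus $-U\in S'$, so $wf+U\preceq\lambda f$ for some $f\in S$. It follows that
$$w^NU\preceq\lambda^{N+1}f\preceq\text{const}\cdot\lambda^NU .$$
Apply this to each coordinate of $a$, and use $u^a\preceq u^aU$. *Q.E.D.*

**Lemma 4.4** *There is a real Laurent polynomial $\Theta$ in $r$ variables such that*

*(i) $\Theta(u)=1$ in $R$;*

*(ii) $\Theta(e^t)=1+q_0(t)+O(|t|^3)$, where $q_0$ is a positive definite quadratic form;*

*(iii) $|\Theta(e^{\mathrm i\theta})|<1$ for $0\ne\theta\in[-\pi,\pi]^r$.*

**Proof:** Let $\mathcal I$ be the ideal of real Laurent polynomials vanishing at $u$. By Lemma 4.1(i), there is a real linear form $\ell_j(w)$ in the $w_i-1$ such that the symbol of $\ell_j(u)$ is $\mathrm i$ times that of $u_j-1$. Put
$$q(w)=\sum_j\big[(w_j-1)^2+\ell_j(w)^2\big].$$
Then $q(u)$ has order 2 and zero symbol, so it has order 3. Lemma 4.2 gives $G=hq-q_3\in\mathcal I$, where $h(1,\dots,1)=1$ and $q_3(e^t)=O(|t|^3)$. The expansion of $G(e^t)$ thus begins with a positive definite quadratic form.

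Let $H=\sum_if_i(w)f_i(w^{-1})$, where the $f_i$ generate $\mathcal I$. On the unit torus $H\ge0$, and by Lemmas A.3 and 4.1(ii) it vanishes only at $(1,\dots,1)$. Also $H(e^t)^2=O(|t|^4)$.

For $N$ large, $G_1=G-NH^2$ therefore satisfies
$$\operatorname{Re}G_1(e^{\mathrm i\theta})\le-c|\theta|^2,\qquad |G_1(e^{\mathrm i\theta})|=O(|\theta|^2)$$
on $[-\pi,\pi]^r$, for some $c>0$. Take $\Theta=1+\delta G_1$ with $\delta>0$ small. *Q.E.D.*

We can now prove the positivity theorem. The use of saddle points to obtain positive coefficients in high powers is standard (see De Angelis [4]). Here negative coefficients may remain, and Lemma 4.3 absorbs them.

**Theorem 4.1** *Let $h,f\in R$ with $h(Z_0)>0$. Then $f\preceq ch$ for some $c>0$.*

**Proof:** Represent $h$ by a Laurent polynomial and write $h\Theta^N=\sum_ac_N(a)w^a$. Put $\phi(t)=\log\Theta(e^t)$.

Choose $\delta>0$ so that, for real $|t|\le\delta$, we have $h(e^t)>0$, the Hessian $\nabla^2\phi(t)$ is positive definite, and
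$$|\Theta(e^{t+\mathrm i\theta})|\le\Theta(e^t)e^{-c_0|\theta|^2}\quad\text{on }[-\pi,\pi]^r,\tag{3}$$
with $c_0>0$. Inequality (3) follows from Taylor's formula for small $\theta$, and from Lemma 4.4(iii) and continuity elsewhere. Since $\nabla\phi(0)=0$, the image of $\{|t|\le\delta\}$ under $\nabla\phi$ contains a ball of some radius $\eta>0$ about $0$.

Cauchy's formula gives
$$c_N(a)=\frac{e^{N\phi(t)-a\cdot t}}{(2\pi)^r}\int_{[-\pi,\pi]^r}h(e^{t+\mathrm i\theta})\left[\frac{\Theta(e^{t+\mathrm i\theta})}{\Theta(e^t)}\right]^Ne^{-\mathrm ia\cdot\theta}\,d\theta .$$

For $|a|\le\eta N$, choose $t$ with $\nabla\phi(t)=a/N$ and substitute $\theta=\xi/\sqrt N$. By (3) and dominated convergence, $N^{r/2}$ times the integral differs from
$$h(e^t)\int_{\mathbf R^r}e^{-\xi^T\nabla^2\phi(t)\xi/2}\,d\xi>0$$
by $o(1)$, uniformly in $|t|\le\delta$. So all these coefficients are positive for large $N$. If $|a|\le\rho$, then $t=O(1/N)$, and hence $c_N(a)\ge c_1N^{-r/2}$ with $c_1>0$.

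For $|a|>\eta N$, take $t=\delta'a/|a|$, where $\delta'\in(0,\delta]$ is so small that $\phi\le\eta\delta'/2$ on the sphere of radius $\delta'$. This gives $|c_N(a)|=O(e^{-\eta\delta'N/2})$.

All exponents that occur satisfy $\|a\|_1\le c_2N$. Since $\Theta(u)=1$, Lemma 4.3 yields
$$h=\sum_ac_N(a)u^a\succeq\Big(c_1N^{-r/2}-O\big(C_\lambda N^r\lambda^{c_2N}e^{-\eta\delta'N/2}\big)\Big)U .$$
Choose $\lambda$ close to 1, and then $N$ large. Then $h$ dominates a positive multiple of $U$, and a multiple of $U$ dominates $f$. *Q.E.D.*

**Corollary 4.1** *For each admissible $y$ there is $c>0$ such that $c-u_y$ is a nonnegative combination of functions $u_{y'}$ with $y'$ admissible.*

**Proof:** Lemma 4.2, applied to $u_y-1$, gives $h\in1+\mathfrak m$ with $hu_y\in R$. By Theorem 4.1, we have $1\preceq c'h$ and $c'hu_y\preceq c$ for some $c',c>0$. Hence
$$c-u_y=(c-c'hu_y)+(c'h-1)u_y\in S+u_yS.\qquad Q.E.D.$$

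To obtain positive denominators, we need an identity whose terms have nonnegative coordinates in a common basis. Let $F_+$ consist of the elements of $F$ that are finite and positive on $[0,1]$.

**Lemma 4.5** *Any finite list of admissible elements is part of a list $y_{\nu+1},\dots,y_m$ of admissible elements which, together with an admissible basis $y_1,\dots,y_\nu$ of $K$ over $F$, satisfies*
$$\sum_{j=1}^mu_{y_j}=m.\tag{4}$$
*Moreover, $1=\sum_{i\le\nu}\lambda_{i0}y_i$ with $\lambda_{i0}\in F_+$, and $y_j=\sum_{i\le\nu}\lambda_{ij}y_i$ with $\lambda_{ij}\in F_+\cup\{0\}$.*

**Proof:** For admissible $y$, put
$$V(y)=\big(y^{(1)}/y,\dots,y^{(\nu-1)}/y\big),\qquad \|y\|=\max_{\alpha\in[0,1]}\|V(y)\|_\infty .$$
This quantity is submultiplicative. Lemma A.2 provides the following elements.

- A unit $\gamma$ with $\|\gamma\|\le1/2$.
- Admissible $\beta_1,\dots,\beta_\nu$ with $\|\beta_i\|\le1$, such that for every $\alpha\in[0,1]$ the points $V(\beta_i)$ span a simplex containing a fixed cube $[-\eta,\eta]^{\nu-1}$.
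- An admissible $\gamma'$ with $\|\gamma'\|\le1/\|1/\gamma\|$ that is finite and nonzero at $P'$ and $P''$, for each zero $P$ of $u_\gamma$. (These finitely many points lie off the arcs.)

Put $\beta_0=\gamma'/\gamma$ and $R'=\mathbf R[u_\gamma,u_{\beta_0},\dots,u_{\beta_\nu}]$. Then $\|\beta_0\|\le1$, and $u_{\beta_0}$ has a pole at every zero of $u_\gamma$. By Lemma A.3, no homomorphism $R'\to\mathbf C$ kills $u_\gamma$. Thus $1/u_\gamma\in R'$.

Apply Corollary 4.1 to $\gamma$, to $\beta_0,\dots,\beta_\nu$, and to the given elements. Let $M\ge1$ bound the norms of all elements in these finitely many identities. Let $S_M$ be the cone generated by the $u_y$ with $y$ admissible and $\|y\|\le M$.

Call an admissible $y$ *good* if $\|y\|\le1$ and $c-u_y\in S_M$ for some $c>0$. The elements $1,\gamma,\beta_0,\dots,\beta_\nu$ are good. Products of good elements are good, because
$$cc'-u_{yy'}=c'(c-u_y)+u_y(c'-u_{y'}).$$
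So every $f\in R'$ is a real combination of functions $u_y$ with $y$ good. These functions lie in $S_M$, and hence $c-f\in S_M$ for some $c$.

Choose $N$ with $2^N\eta>M$, and put $y_i=\beta_i\gamma^{-N}$ for $1\le i\le\nu$. Then $f=\sum_{i\le\nu}u_{y_i}$ lies in $R'$. Add its identity to those of the given elements. We obtain $\sum_jn_ju_{y_j}=c$ with real $n_j>0$, where $\|y_j\|\le M$ for $j>\nu$.

Evaluating on $Z_0$ shows that $\sum_jn_j(u_{y_j}-1)=0$. The functions $u_{y_j}-1$ belong to the $\mathbf Q$-vector space $K\otimes_FK$, so their real linear relations are spanned by rational ones. We may therefore take the $n_j$ to be positive integers. Repeating each $y_j$ accordingly gives (4).

Finally, the simplex with vertices $V(y_1),\dots,V(y_\nu)$ contains $[-M,M]^{\nu-1}$ in its interior. In particular the matrix $(y_i^{(\sigma)})$ is nonsingular on $[0,1]$, so $y_1,\dots,y_\nu$ is a basis. If $\|y\|\le M$, the $i$th coordinate of $y$ is $y/y_i$ times the $i$th barycentric coordinate of $V(y)$, and so lies in $F_+$. This covers $1$ and every $y_j$ other than the copies of basis elements, whose coordinates are $0$ and $1$. *Q.E.D.*

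Call a parametric system *regular* if its set of strict solutions is nonempty and bounded for every $\alpha\in[0,1]$.

**Theorem 4.2** *There are $\Delta\in F_+$ and a regular system*
$$z\ge0,\qquad (Q(\alpha)z)_i\le1\quad(1\le i\le\nu),$$
*with entries $Q_{ij}\in F_+\cup\{0\}$, such that each $\Delta g_l$ is the difference of two coordinates of its center $\hat z$.*

**Proof:** The branch locus of $\pi$ is the zero set of a polynomial in $\mathbf k[\alpha]$ without real roots. Let $\Delta$ be an even power of this polynomial, so high that each $\tilde g_l=\Delta g_l$ vanishes on $T$. The elements
$$\frac1{1+\tilde g_l+\tilde g_l^2},\qquad \frac1{1+\tilde g_l^2}\qquad(1\le l\le p)$$
are admissible. Apply Lemma 4.5 to them.

Identity (4) gives $\sum_jy_j^{(\sigma)}/y_j=m$ for every $\sigma$. Expanding both sides in the basis, we get
$$\frac1{y_i}+\sum_{j>\nu}\frac{\lambda_{ij}}{y_j}=m\lambda_{i0}\qquad(1\le i\le\nu).$$
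For $j>\nu$, put $Q_{ij}=\lambda_{ij}/(m\lambda_{i0})$ and $\hat z_j=1/y_j$. No column of $Q$ is zero, so the system is regular. At $\hat z$, row $i$ has slack $s_i=1/(m\lambda_{i0}y_i)>0$, and
$$\sum_i\frac{Q_{ij}}{s_i}=\sum_i\lambda_{ij}y_i=\frac1{\hat z_j}.$$
These are the center equations. Both $1+\tilde g_l+\tilde g_l^2$ and $1+\tilde g_l^2$ are coordinates of $\hat z$. *Q.E.D.*

The next lemma multiplies a linear function of the center by a rational function of $\alpha$.

**Lemma 4.6** *Consider a regular fractional system over $\mathbf k$ and a linear form $\ell(x)$ over $\mathbf k$. Let $0\ne f\in F$ have no pole in the disc $|\alpha|\le1$. Then the system extends to a regular fractional system over $\mathbf k$ with center $(\hat x_\alpha,\hat v_\alpha)$, such that a fixed nonzero linear form in $\hat v_\alpha$ equals $f(\alpha)\ell(\hat x_\alpha)$.*

**Proof:** Write $f=\sum_{j<N}f_j\alpha^j/q(\alpha)$ in lowest terms, with $q=1+\sum_{j=1}^Nq_j\alpha^j$. The equations
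$$v_0+\alpha\sum_{j=1}^Nq_jv_{j-1}=\ell(x),\qquad v_j=\alpha v_{j-1}\quad(1\le j<N)$$
imply $\sum_jf_jv_j=f(\alpha)\ell(x)$. Write them as $(I-\alpha E)v=\ell(x)e_0$, where $e_0$ is the first unit vector. Since $\det(I-\alpha E)=q(\alpha)$, the spectral radius of $E$ is less than some rational $\theta<1$.

Choose $J\ge1$ with $\|(E/\theta)^J\|_\infty\le1$. The polyhedral norm $\|v\|_*=\max_{0\le j<J}\|(E/\theta)^jv\|_\infty$ satisfies $\|Ev\|_*\le\theta\|v\|_*$. Fix a rational $\theta'\in(1,1/\theta)$. Append the symmetric pairs of linear inequalities expressing
$$\|(I-\alpha E)v-\ell(x)e_0\|_*\le M(\theta'-\alpha).$$

In the variables $x$ and $(I-\alpha E)v-\ell(x)e_0$, the new system is the product of the old one and a centrally symmetric one. It is therefore regular. At its center, $x=\hat x_\alpha$ and the displayed equations hold.

On the feasible set at $\alpha=0$, we have $\|v\|_*\le M\theta'+O(1)$. Each new denominator is thus at least
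$$M-\|Ev\|_*\ge M(1-\theta\theta')-O(1),$$
which is positive for a large integer $M$. *Q.E.D.*

The last lemma supplies the change of parameter. Its use of the real Jacobian is in the spirit of Scheiderer's theorem on divisors supported on real points [15].

**Lemma 4.7** *For every algebraic path $c$ on $[0,1]$ and every $\varepsilon>0$, there is an increasing analytic bijection $\varphi$ of $[0,1]$, with $|\varphi'-1|\le\varepsilon$, such that $c\circ\varphi$ is a totally real algebraic path.*

**Proof:** Let $Y$ be the smooth projective curve over $\mathbf R_{\rm alg}$ with function field $\mathbf R_{\rm alg}(t,c_1,\dots,c_p)$. The path gives an analytic embedding $t\mapsto P(t)$ of a slightly larger closed interval $J$ into $Y(\mathbf R)$.

We first find a smooth family of linearly equivalent divisors $D_t$, $t\in J$, each consisting of distinct real points and containing $P(t)$. If the genus $h$ of $Y$ is zero, take $D_t=P(t)$.

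Otherwise, let $\omega=(\omega_1,\dots,\omega_h)$ be a basis of real holomorphic differentials. No nonzero differential vanishes on an arc. So there are disjoint real arcs $O_1,\dots,O_h$, disjoint from $P(J)$, on whose product the map
$$(P_1,\dots,P_h)\mapsto\sum_i\int^{P_i}\omega\in\mathbf R^h$$
has a local inverse $\Psi$. With suitable base points, $\Psi$ is defined on a ball about $0$. After shrinking the ball, there is a direction $w$ along which every component of $\Psi$ is strictly monotone.

Take $N$ large, let $a_1,\dots,a_N$ be distinct small multiples of $w$, and put
$$D_t=P(t)+\sum_{l=1}^N\Psi\Big(a_l-\frac1N\int_{P(0)}^{P(t)}\omega\Big),$$
where each $h$-tuple is read as a divisor. Monotonicity makes all the points distinct, and Abel's theorem gives $D_t\sim D_0$. A small perturbation of the $a_l$ preserves both properties and makes the points of $D_0$ algebraic.

Let $\mathcal V$ be the space of real sections of the line bundle of $D_0$. It has a basis defined over $\mathbf R_{\rm alg}$. The sections vanishing on $D_t$ form a line, which is the kernel of a smoothly varying linear map. Hence there is a smooth family $f_t\in\mathcal V$ with zero divisor $D_t$.

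Choose a smooth map $\psi:\mathbf R\cup\{\infty\}\to J$ that is the identity on $[0,1]$. Rational functions without poles on this circle include the trigonometric polynomials. We can therefore approximate $f_{\psi(\alpha)}$, in the $C^1$ norm on the circle, by a family $\tilde f_\alpha$ with coordinates in $\mathbf R_{\rm alg}(\alpha)$. We can also retain the two linear conditions $\tilde f_0(P(0))=\tilde f_1(P(1))=0$, which are defined over $\mathbf R_{\rm alg}$.

Simple real zeros remain simple and real under small real perturbations. Thus all zeros of $\tilde f_\alpha$ are real, for every real $\alpha$. By the implicit function theorem, for $\alpha\in[0,1]$ one of them is $P(\varphi(\alpha))$, where $\varphi$ is analytic, is $C^1$-close to the identity, and fixes $0$ and $1$.

For generic $\alpha$, form the product of $z-c_i(P)$ over the zeros $P$ of $\tilde f_\alpha$ that are not poles of $c_i$. Its coefficients lie in $\mathbf R_{\rm alg}(\alpha)$, and it vanishes at $z=c_i(\varphi(\alpha))$. Its roots are real for all but finitely many real $\alpha$. *Q.E.D.*

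The main theorems now follow.

**Proof of Theorem 2.2:** (i) The center is a nonsingular solution of (1). It is therefore analytic on $[0,\alpha^*)$ and algebraic over $\mathbf R(\alpha)$. Let $Y$ be the smooth projective curve with function field $\mathbf R(\alpha,\hat x_\alpha)$. The equations in (1) hold identically on $Y$.

For all but finitely many real $\alpha$, the matrix $A+\alpha B$ has full column rank, and each point of $Y$ over $\alpha$ gives a finite complex solution $x$ with all $s_i\ne0$. Multiplying the second equation of (1) by $\operatorname{Im}x$ and taking imaginary parts gives
$$\sum_i\frac{(\operatorname{Im}s_i)^2}{|s_i|^2}=0.$$
So $x$ is real, as in [17].

By Lemma A.1, the map $\alpha$ is unramified over the real line. Hence $\hat x_\alpha$ continues meromorphically through $\alpha^*$. Since it stays in $\mathcal X$, it is analytic there.

If the data are algebraic, then $Y$ and the functions $x_i$ are defined over $\mathbf R_{\rm alg}$. The product of $z-x_i(P)$ over a fiber, with denominators cleared, is the required $\Pi_i$.

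(ii) Take $Q$ and $\Delta$ from Theorem 4.2. Choose a rational $\delta>0$ such that $1/\Delta$ and the nonzero $Q_{ij}$ are finite and positive on $[-\delta,1+\delta]$, and put
$$\tau=\frac{\alpha+\delta}{1+\delta-\alpha}.$$
Each of these functions is a quotient of polynomials in $\tau$ that are positive on $[0,\infty)$. Let $W$ be the product of the denominators with a high power of $1+\tau$. Then $W/\Delta$ is a polynomial in $\tau$. By Pólya's theorem,
$$W\,(Q\xi)_i=\sum_{l=0}^N\tau^l\ell_{il}(\xi),$$
where the linear forms $\ell_{il}$ have nonnegative coefficients.

Choose a rational $\eta>0$ such that $|\eta\tau^{N+1}|<1$ on the disc $|\alpha|\le1$, and put $\omega=1-\eta\tau^{N+1}$. Introduce variables $v_{i1},\dots,v_{iN}$ and constants $v_{i0}=1$, $v_{i,N+1}=\eta$. Our system consists of $N+1$ copies of each inequality $\xi_j\ge0$, together with
$$s_{il}:=(1+\delta-\alpha)\big(v_{il}-\ell_{il}(\xi)\big)-(\alpha+\delta)v_{i,l+1}\ge0\qquad(0\le l\le N).\tag{5}$$
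It is linear in $\alpha$. Telescoping gives
$$\sum_{l=0}^N\frac{\tau^ls_{il}}{1+\delta-\alpha}=\omega-W(Q\xi)_i.\tag{6}$$

For fixed $\xi$, the variables $v_{i1},\dots,v_{iN}$ parametrize the hyperplane (6) bijectively. So the system is regular. By the arithmetic-geometric mean inequality, the maximum of $\sum_l\ln s_{il}$ over these variables is
$$(N+1)\ln\big(\omega-W(Q\xi)_i\big)$$
plus a function of $\alpha$ alone. The inequalities $\xi_j\ge0$ have the same multiplicity $N+1$. Hence the center has $\hat\xi=(\omega/W)\hat z$.

The denominator of (5) is $(v_{il}-\ell_{il}(\xi))+v_{i,l+1}$. On the feasible set at $\alpha=0$, we have $\ell_{il}(\xi)\ge0$ and $v_{il}-\ell_{il}(\xi)\ge\tau(0)v_{i,l+1}$. Descending induction from $v_{i,N+1}=\eta$ shows that both summands are positive. The system is therefore fractional.

Each $g_l$ is $W/(\Delta\omega)$ times a difference of two coordinates of $\hat\xi$. This multiplier has no pole in $|\alpha|\le1$, so we may apply Lemma 4.6 once for each $l$. The $p$ resulting linear forms involve disjoint sets of variables. An invertible linear substitution makes them the first $p$ coordinates.

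Finally, append a variable $x_0$ and the inequalities $\pm x_0\le1-\alpha$. This makes $\alpha^*=1$ and leaves the other center coordinates unchanged. All data lie in $\mathbf k$. *Q.E.D.*

**Proof of Theorem 2.1:** Apply Theorem 2.2(ii) to the path $c\circ\varphi$ of Lemma 4.7. *Q.E.D.*

**Proof of Theorem 2.3:** Let $Y$ be as in the proof of Theorem 2.2(i). Suppose $x$ has a pole at a point of $Y$ where $\alpha$ is finite. In a local coordinate, $x=z^{-l}(\xi+O(z))$ with $l\ge1$ and $\xi\ne0$. Since $B=0$, multiplying (1) by $\xi$ gives
$$0=\sum_{i:\,A_i\xi\ne0}\frac{A_i\xi}{s_i}=-z^l\big(\#\{i\mid A_i\xi\ne0\}+O(z)\big).$$
This is impossible, because $A$ has full column rank.

So every pole lies over $\alpha=\infty$, and is real by Lemma A.1. A nonconstant coordinate has a pole. Real points of $Y$ approaching that pole have unbounded projections, and these satisfy every polynomial equation that holds on the projected path.

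If the projection contained a circular arc, then by analyticity it would lie entirely on that circle, which is bounded. *Q.E.D.*

## A Appendix

Two classical theorems are used in the following forms.

- *Krull's intersection theorem.* If $M$ is a finite module over a Noetherian ring and $\mathfrak m$ is an ideal, then each element of $\bigcap_N\mathfrak m^NM$ is annihilated by an element of $1+\mathfrak m$.
- *Pólya's theorem.* If a real polynomial $f(\tau)$ is positive on $[0,\infty)$, then $(1+\tau)^Nf$ has nonnegative coefficients for all large $N$.

We also use three standard facts about curves. For the first, see [9, 12].

**Lemma A.1** *Let $\pi$ be a finite map of compact Riemann surfaces that commutes with complex conjugation. Suppose all but finitely many real points have only real preimages. Then every point over a real point is real and unramified.*

**Proof:** Near a point of index $\mu$ over a real point, the preimage of the real locus consists of $2\mu$ rays. These lie in the real locus of the source, which is a closed one-dimensional manifold. So the point is real and $\mu=1$. *Q.E.D.*

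**Lemma A.2** *In the notation of Section 4, prescribe a continuous real function on each arc $I_\sigma$. Prescribe also finite jets at finitely many other points of $C$, compatibly with conjugation. Then elements of $K$ approximate all these data simultaneously.*

**Proof:** Delete from $C$ a fiber of $\alpha$ over a rational number, chosen to avoid the arcs and the given points. What remains is an affine curve over $\mathbf Q$, with coordinate ring $\mathcal B\subset K$.

By the Chinese remainder theorem, some $f_0\in\mathcal B\otimes_{\mathbf Q}\mathbf R$ has the given jets. Let $f_1$ be the sum of the squares of generators of the ideal of functions with zero jets. It has no zero on the arcs. By the Stone–Weierstrass theorem, functions $f_0+f_1f$ with $f\in\mathcal B\otimes_{\mathbf Q}\mathbf R$ approximate the data on the arcs. Write such a function as a real combination of elements of $\mathcal B$, and round the coefficients to rationals. *Q.E.D.*

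**Lemma A.3** *Let $R'$ be an $\mathbf R$-algebra of meromorphic functions on a compact Riemann surface, possibly disconnected. Every $\mathbf R$-algebra homomorphism $\chi:R'\to\mathbf C$ is, up to complex conjugation, evaluation at a point where all members of $R'$ are finite.*

**Proof:** The prime ideal $\ker\chi$ contains the kernel of restriction to some component $Y$. By Chevalley's extension theorem, a valuation ring of $\mathbf C(Y)$ dominates the corresponding localization of $R'|_Y$. This valuation ring contains $\mathbf R$, and hence $\mathbf C$.

If it is the local ring of a point, then evaluation at that point has the same kernel as $\chi$. Otherwise it is the whole field. In that case $R'|_Y\cong\chi(R')$ consists of constants, and any point of $Y$ will do. *Q.E.D.*
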